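# On the Universality of Optimal Public Signals on Three Roads Under Boundedly Rational User Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who sends public signals to drivers, and guards against the worst Boundedly Rational User Equilibrium, has an optimal policy that depends on the drivers' time indifference $\epsilon$. Massicot and Langbort (2024) showed by example that this dependence need not be monotone. We show that it can be essentially arbitrary. Fix any finite set of states and any bounded range $0<\epsilon\le\beta$. Every continuous path of policies with a fixed number of affinely independent posteriors is exactly the path of unique optima on some network of three parallel roads, with smooth, strictly increasing, possibly nonconvex costs. No other path with a fixed number of posteriors arises this way on parallel roads with strictly increasing costs. Moreover, one three-road network makes every policy with affinely independent posteriors uniquely optimal at some $\epsilon$. With five or more states, two roads with continuously differentiable costs of positive slope cannot realize every continuous path.

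## 1. Introduction

Drivers often settle for a route that is nearly the fastest. Boundedly Rational User Equilibria (BRUE) model this by allowing any route within $\epsilon$ of the shortest (Mahmassani and Chang, 1987; Di et al., 2013). Massicot and Langbort (2024) brought this model to Bayesian persuasion (Kamenica and Gentzkow, 2011). Their planner observes the state of the network and designs a public signal to minimize the expected social cost of the worst $\epsilon$-BRUE.

They asked how the optimal signal varies with $\epsilon$. They proved that revealing nothing is optimal once $\epsilon$ is large, and gave two examples on two roads. In the first, the information revealed increases over a range of $\epsilon$. In the second, full revelation is optimal on an intermediate interval and on neither side of it. These examples rule out monotonicity but leave room for weaker laws. For instance, the optimal policy might have bounded variation, or converge as $\epsilon\to0$.

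Neighboring models do obey such laws. Under exact equilibria, full revelation is optimal on single-trip series-parallel networks with increasing affine costs and random offsets (Griesbach et al., 2022). In the binary-action model of Feng et al. (2026), a boundedly rational receiver is optimally told at least as much as a rational one. Other work treats signals that are robust to an unknown level of rationality (Feng et al., 2022), the computation of signals for an approximately best-responding receiver (Yang and Zhang, 2024), and the cost of approximate routing equilibria without signals (Kleer and Schäfer, 2017; Cheng and Jiang, 2026). To our knowledge, the two examples above remain the strongest results on how optimal signals can vary under BRUE.

In this article, we show that none of these weaker laws holds, even on three parallel roads with smooth costs. The optimal posteriors can be prescribed as arbitrary continuous functions of $\epsilon\in(0,\beta]$, provided they are affinely independent and contain the prior in their convex hull. The prescription is met exactly, for all these $\epsilon$ at once, and for any finite number of states. The result is in the spirit of the Sonnenschein–Mantel–Debreu theorem on excess demand (Debreu, 1974).

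Such a statement would be trivial if the planner's objective could be chosen freely for each $\epsilon$. Here the objective is total travel time, and $\epsilon$ only enlarges the set of equilibria. A path of possibly unbounded variation must therefore be stored in finitely many increasing functions of one variable. We store it in a Cantor set of flows, a continuous analogue of the tricolored sum-free sets of additive combinatorics (see Blasiak et al., 2017). We obtain this set by a Baire category argument of the kind used by Mycielski (1964) and Körner (2003).

Section 2 recalls the model. Section 3 states the universality theorem and its consequences. Section 4 examines the number of roads, the range of $\epsilon$, and affine costs. The main ideas appear in the text, and complete proofs are in the appendix.

## 2. Formal model

### 2.1 Parallel roads and Boundedly Rational User Equilibria

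Let $\Omega$ be a finite set of at least two states, and let $\Delta$ be the simplex of beliefs on $\Omega$. A *network* consists of $m$ parallel roads, a demand $d>0$, and continuous nondecreasing costs $c_i^\omega:\mathbb R_+\to\mathbb R_+$. A *flow* is a vector $x\in\mathbb R_+^m$ with $\sum_i x_i=d$. Under belief $\mu$, road $i$ has cost $c_i^\mu=\sum_\omega\mu_\omega c_i^\omega$, and the social cost is
$$\Psi^\mu(x)=\sum_i x_i\,c_i^\mu(x_i).$$
We call the costs *regular* if they are $C^\infty$ with positive derivative.

**Definition 1.** A flow $x$ is an *$\epsilon$-BRUE* under $\mu$ if $c_i^\mu(x_i)\le c_j^\mu(x_j)+\epsilon$ for all roads $i,j$ with $x_i>0$. The largest social cost of such a flow is denoted $\Psi^\mu_\epsilon$.

For $\epsilon=0$ these flows are the User Equilibria (UE), which all have the same social cost.

### 2.2 Public signals

Fix a prior $\nu\in\Delta$. Following Kamenica and Gentzkow (2011), we identify a *policy* with the distribution $\tau$ of posteriors it induces. This can be any finitely supported distribution on $\Delta$ with mean $\nu$. A policy is *optimal at $\epsilon$* if it attains
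$$W(\epsilon)=\inf_\tau\ \mathbb E_\tau[\Psi^\mu_\epsilon].$$

**Definition 2.** A network *realizes* a path of policies $(\tau_\epsilon)_{\epsilon\in I}$ if $\tau_\epsilon$ is the unique optimal policy at every $\epsilon\in I$.

## 3. Information provision on three roads

### 3.1 Prescribing the least costly beliefs

For $Z\subset(0,\beta]\times\Delta$, write $Z_\epsilon=\{\mu:(\epsilon,\mu)\in Z\}$. Our main result is the following.

**Theorem 3.** *Let $\beta>0$, and let $Z$ be closed in $(0,\beta]\times\Delta$, with every $Z_\epsilon$ nonempty and at most countable. There is a three-road network with unit demand and regular costs such that*
$$\operatorname*{arg\,min}_{\mu\in\Delta}\Psi^\mu_\epsilon=Z_\epsilon\qquad\text{for all }\epsilon\in(0,\beta].$$

The network does not depend on the prior. Whenever $\nu$ lies in the convex hull of $Z_\epsilon$, some policy is supported in $Z_\epsilon$. The optimal policies at $\epsilon$ are then exactly those supported in $Z_\epsilon$.

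### 3.2 Information revealed may follow any continuous path

An affinely independent set supports at most one policy. The graphs of finitely many continuous maps form a closed set, so Theorem 3 immediately gives the next statement.

**Corollary 4.** *Let $\mu_1,\dots,\mu_k:(0,\beta]\to\Delta$ be continuous. Suppose that, for each $\epsilon$, the set $\{\mu_1(\epsilon),\dots,\mu_k(\epsilon)\}$ is affinely independent and has $\nu$ in its convex hull. Let $\tau_\epsilon$ be the policy supported in this set. Then a three-road network with regular costs realizes $(\tau_\epsilon)_{\epsilon\in(0,\beta]}$.*

The maps $\mu_j$ may coincide at some values of $\epsilon$, so messages can merge and split.

**Example 5.** Take two equally likely states and any continuous $g:(0,\beta]\to[0,1]$. On some three-road network, the unique optimal policy at each $\epsilon$ is to announce the true state with probability $(1+g(\epsilon))/2$, and the other state otherwise. The order of Blackwell (1953) ranks these policies by $g(\epsilon)$. The amount of information revealed is thus an arbitrary continuous function of $\epsilon$. It may, for instance, be monotone on no interval.

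When the number of posteriors is fixed, the conditions of Corollary 4 are also necessary.

**Theorem 6.** *Let $(\tau_\epsilon)_{\epsilon\in(0,\beta]}$ be policies whose supports all have the same cardinality. The following are equivalent.*

1. *Some parallel-road network with strictly increasing costs realizes the path.*
2. *The path is continuous for weak convergence, and each $\tau_\epsilon$ has affinely independent support.*
3. *Some three-road network with regular costs realizes the path.*

Applying Theorem 3 to a space-filling curve gives a single network on which every candidate policy occurs.

**Corollary 7.** *For each $\Omega$, there is a three-road network with regular costs that has the following property. For every prior, every policy with affinely independent support is uniquely optimal at some arbitrarily small values of $\epsilon>0$.*

Massicot and Langbort (2024) show that designing for UE loses only $O(\epsilon)$ in cost. Corollary 7 shows that the optimal policies themselves need not converge as $\epsilon\to0$.

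### 3.3 How the construction works

Start from the deterministic network with demand 3 whose costs near $x=1$ are
$$\bar c_1(x)=\bar c_2(x)=x,\qquad \bar c_3(x)=3-\frac x2-\frac3{2x}. \tag{1}$$
Its social cost is $3+\frac12(x_2-x_1)^2$. In a worst $\epsilon$-BRUE, the first two roads differ by $\epsilon$, while their total flow $s=x_1+x_2$ is free to vary in a small interval.

Let $\ell:\Omega\to\mathbb R$, and write $\ell(\mu)$ for its expectation under $\mu$. For a small $\theta>0$, give the first two roads the random slopes $1\mp\theta\ell(\omega)$. Also raise the total travel time spent on the third road by $\frac12\theta^2s^2$. A flow at which the first two roads differ by $\epsilon$ then has social cost
$$3+\tfrac12\epsilon^2+\tfrac12\theta^2s^2\big(1-\ell(\mu)^2\big).$$
This modification raises the cost exactly on the slab of beliefs $|\ell(\mu)|<1$.

Countably many slabs, each used over a short interval of $\epsilon$, cover the complement of $Z$ without meeting $Z$. All the corresponding modifications must be installed at once, although each road sees only its own flow. We use the freedom in $s$ to select a Cantor set of flows in which the flow on any one road identifies the modification to apply. We then lower the costs slightly away from this set, so that no other flow can raise the worst-case cost on $Z$.

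The resulting network is a small perturbation of (1), and we give no lower bound on the margin by which the optimal policy wins. Small margins are unavoidable for rapidly varying paths. Indeed, $\Psi^\mu_\epsilon$ is nondecreasing in $\epsilon$, so using $\tau_\epsilon$ at $\epsilon'<\epsilon$ loses at most $W(\epsilon)-W(\epsilon')$.

## 4. Limits of universality

### 4.1 Two smooth roads do not suffice

**Theorem 8.** *Let $|\Omega|\ge5$, and let $h\ne0$ be such that $\nu+h$ and $\nu-h$ are beliefs of full support. There is a continuous $g:(0,\beta]\to(0,1)$ with the following property. No two-road network with $C^1$ costs of positive derivative realizes, on any nondegenerate interval, the path with equally likely posteriors $\nu\pm g(\epsilon)h$.*

Corollary 4 realizes this path on three roads. For regular costs and at least five states, three is therefore the least number of roads for which Corollary 4 holds.

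The obstruction is that, on two roads, the cost at a full-support posterior of a unique optimum has zero left derivative in $\epsilon$. A path that keeps returning to its recent values then forces $W$ to be constant, which in turn forces the policy to be constant.

### 4.2 The range of $\epsilon$

The range in Corollary 4 must be bounded, since revealing nothing is optimal for large $\epsilon$ (Massicot and Langbort, 2024, Section 4.4).

Nor can it include $\epsilon=0$ when there are more than three states. Let a posterior $\mu$ have more than $m$ states in its support, and let $f$ be a UE under $\mu$. Some nonzero zero-sum vector $h$, supported on these states, leaves the $m-1$ cost differences at $f$ unchanged. Then $f$ is still a UE under $\mu\pm th$ for small $t$, and splitting $\mu$ into these two beliefs does not change the expected cost. Under UE, each posterior of a unique optimum therefore involves at most $m$ states. This restriction disappears for every $\epsilon>0$.

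### 4.3 Affine costs may cause exponentially many reversals

The costs in Theorem 3 are smooth but intricate, and the third road is not convex. Affine costs with a single uncertain delay already produce many oscillations.

**Proposition 9.** *For every $m\ge4$, there is a two-state network of $m$ roads with affine costs, in which only one offset is random, with the following property. There are $2^{m-1}-4$ increasing values of $\epsilon$ at which the unique optimal policy is alternately full revelation and no revelation, for every prior of full support.*

## 5. Conclusion

On parallel roads with strictly increasing costs, and over a bounded range of positive $\epsilon$, we have characterized the paths of uniquely optimal policies with a fixed number of posteriors. Continuity and affine independence are the only restrictions, and three smooth roads attain every such path. Any further comparative statics in $\epsilon$ must therefore rest on assumptions beyond smoothness and monotonicity of the costs.

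We leave two questions open. The first is which paths occur with convex costs. The second is whether Theorem 8 extends to nondifferentiable costs or to fewer than five states.

## Appendix A. Proofs

**Proof** *(of Theorem 3).* After changing the units of time and flow, we may take $\beta=1/100$ and $d=3$. We construct regular costs such that
$$\Psi^\mu_\epsilon\ge3+\tfrac12\epsilon^2\quad\text{on }(0,\beta]\times\Delta,\qquad\text{with equality exactly on }Z. \tag{2}$$

*Step 1: an identity.* Define $\bar c_3$ by (1) on $[0.8,1.2]$ and extend it to a regular cost on $\mathbb R_+$. Each $\bar c_i$ equals 1 at 1 and has slope in $[\frac12,2]$ on $[0.9,1.1]$. Our costs will be
$$c_1^\omega(x)=x\big(1-q_1^\omega(x)\big),\qquad c_2^\omega(x)=x\big(1+q_2^\omega(x)\big),\qquad c_3(x)=\bar c_3(x)+\frac{q_3(x)}x,$$
where the $q$'s are smooth and supported in $[0.8,1.2]$. Fix $\eta>0$ such that, if the $q$'s have $C^1$ norm at most $\eta$, these costs are regular and within $1/100$ of the $\bar c_i$.

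Every $\epsilon$-BRUE with $\epsilon\le\beta$ then belongs to
$$U=\{\text{flows }x:\ |x_i-1|\le0.1\text{ for all }i\}.$$
Indeed, a flow outside $U$ has roads with $x_i>1>x_j$, one of which deviates from 1 by more than $0.1$. Hence $c^\mu_i(x_i)-c^\mu_j(x_j)\ge0.05-0.02>\beta$.

Fix a belief $\mu$ and a flow $x\in U$. Abbreviate $q_i=q_i^\mu(x_i)$, the expectation under $\mu$, and set
$$s=x_1+x_2,\qquad \rho=x_1q_1+x_2q_2,\qquad D=c_2^\mu(x_2)-c_1^\mu(x_1)=x_2-x_1+\rho.$$
Since $x_3\bar c_3(x_3)=3-\frac12s^2$, we have
$$\Psi^\mu(x)=3+\tfrac12(x_2-x_1)^2+x_2^2q_2-x_1^2q_1+q_3.$$
Substituting $x_2^2q_2-x_1^2q_1=(x_2-x_1)\rho+x_1x_2(q_2-q_1)$ gives
$$\Psi^\mu(x)=3+\tfrac12D^2+R,\qquad R=x_1x_2(q_2-q_1)+q_3-\tfrac12\rho^2. \tag{3}$$
On $U$ we have $0.81\le x_1x_2\le1.21$ and $s\le2.1$. All roads are used, so an $\epsilon$-BRUE satisfies $|D|\le\epsilon$.

*Step 2: covering the complement of $Z$.* Let $(\epsilon,\mu)\notin Z$. In the vector space $\{\ell\in\mathbb R^\Omega:\ell(\mu)=0\}$, vanishing at a given point of $Z_\epsilon$ defines a proper subspace. As $Z_\epsilon$ is countable, some $\ell$ vanishes at $\mu$ and nowhere on $Z_\epsilon$. As $Z_\epsilon$ is compact, we may scale $\ell$ so that $|\ell|>1$ on $Z_\epsilon$. As $Z$ is closed, this inequality also holds on $Z_{\epsilon'}$ for all $\epsilon'$ near $\epsilon$.

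Passing to a countable subcover, we obtain triples $(\epsilon_n,\gamma_n,\ell_n)_{n\ge1}$, with $\epsilon_n\in(0,\beta]$ and $0<\gamma_n\le\epsilon_n/100$, such that:

- **(a)** if $(\epsilon,\mu)\notin Z$, then $|\epsilon-\epsilon_n|<\gamma_n$ and $|\ell_n(\mu)|<1$ for some $n$;
- **(b)** if $(\epsilon,\mu)\in Z$ and $|\epsilon-\epsilon_n|\le6\gamma_n$, then $|\ell_n(\mu)|>1$.

*Step 3: a Cantor set of flows.* Let $C$ be the middle-thirds Cantor set and let $S=\{(e,a):|a|\le e\le1/50\}$. Every nonempty compact metric space is a continuous image of $C$. For each $k\ge1$, map $C\cap[2\cdot3^{-k},3^{1-k}]$ continuously onto the part of $S$ where $2^{-k}\le50e\le2^{1-k}$. Map $0$ to $(0,0)$. This defines a continuous surjection $(e,a):C\to S$ for which $e$ vanishes only at $0$.

Define the space of *labels* $K=\bigcup_{n\ge0}K_n\subset\mathbb R^2$ by
$$K_0=C\times\{0\},\qquad K_n=\{t\in C:\ |e(t)-\epsilon_n|\le\gamma_n,\ |a(t)|\le\gamma_n\}\times\{1/n\}.$$
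We regard $e$ and $a$ as functions on $K$ through the first coordinate. The space $K$ is compact and totally disconnected, and $K_n$ is clopen for $n\ge1$. The function $e$ vanishes at a single label, denoted $*$.

Let $X$ be the set of continuous $s:K\to\mathbb R$ with $|s-2|\le e/10$. It is complete for the uniform metric. Each $s\in X$ assigns to a label $t$ the flow
$$x(t)=\left(\frac{(1+a)s-e}2,\ \frac{(1-a)s+e}2,\ 3-s\right), \tag{4}$$
where $e,a,s$ are evaluated at $t$. Note that $|x_i(t)-1|\le2e(t)\le0.04$.

We claim that some $s\in X$ satisfies
$$x_1(t_1)+x_2(t_2)+x_3(t_3)=3\quad\Longrightarrow\quad t_1=t_2=t_3. \tag{5}$$

Call *test sets* the singleton $\{*\}$ and the nonempty clopen subsets of $K$ that omit $*$. There are countably many, and finitely many distinct labels can always be placed in pairwise disjoint test sets. Write $x_B=\sum_{i\in B}x_i$. Consider a partition $B_1,\dots,B_r$ of $\{1,2,3\}$ with $r\ge2$, and pairwise disjoint test sets $A_1,\dots,A_r$. Let $O$ be the set of $s\in X$ such that
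$$\sum_{j=1}^r x_{B_j}(t_j)\ne3\qquad\text{for all }(t_1,\dots,t_r)\in A_1\times\dots\times A_r.$$
The set $O$ is open by compactness.

To see that $O$ is dense, note that $x_{B_j}(t)$ is affine in $s(t)$. Its coefficient is the sum of one or two of the numbers $\frac{1+a}2,\frac{1-a}2,-1$, and so has absolute value at least $0.49$. Given $s\in X$, make three arbitrarily small changes.

1. Multiply $s-2$ by a factor slightly below 1. The constraint defining $X$ now has uniform slack on each $A_j\ne\{*\}$.
2. On each $A_j\ne\{*\}$, adjust $s$ so that $x_{B_j}$ is locally constant there. This is possible because locally constant functions are uniformly dense on $A_j$, and these sets are disjoint and clopen. The sum above now takes finitely many values.
3. On one $A_j\ne\{*\}$, adjust $s$ so as to add a small constant to $x_{B_j}$, chosen so that none of these values equals 3.

Thus $O$ is dense. By Baire's theorem, some $s\in X$ belongs to all of the countably many sets $O$. This $s$ satisfies (5), since a violation would contradict membership in some $O$ after grouping equal labels. We fix this $s$.

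Each $x_i$ is injective on $K$. For example, if $x_1(t')=x_1(t)$, then (5) applies to $(t',t,t)$.

*Step 4: the costs.* Every closed subset of $\mathbb R$ is the zero set of a smooth nonnegative function. We may therefore choose smooth $\pi_i\ge0$, supported in $[0.8,1.2]$ and of $C^1$ norm at most $\eta/2$, whose zeros in $[0.9,1.1]$ are exactly $x_i(K)$. On $U$, put
$$\Pi=\pi_1(x_1)+\pi_2(x_2)+\pi_3(x_3),\qquad \rho_0=x_1\pi_1(x_1)-x_2\pi_2(x_2).$$
By (5), the zero set of $\Pi$ in $U$ is exactly $x(K)$. Also $|\rho_0|\le1.1\,\Pi$.

For $n\ge1$, the compact sets $x_i(K_n)$ and $x_i(K\setminus K_n)$ are disjoint, and so lie at some distance $d_{in}\in(0,0.08]$. Choose a smooth $\chi_{in}:\mathbb R\to[0,1]$ that equals 1 near $x_i(K_n)$ and is supported within distance $d_{in}/3$ of it. Its support avoids $x_i(K\setminus K_n)$. For fixed $i$, these supports are pairwise disjoint.

On $x(K_n)$ we have $\rho_0=0$ and $x_2-x_1=e-as$, which is within $3.1\gamma_n$ of $\epsilon_n$. Hence $x(K_n)$ has a relatively open neighborhood $U_n\subset U$ on which
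$$\chi_{1n}(x_1)=\chi_{2n}(x_2)=\chi_{3n}(x_3)=1,\qquad |x_2-x_1+\rho_0-\epsilon_n|<4\gamma_n. \tag{6}$$
The compact set
$$E_n=\{x\in U\setminus U_n:\ x_i\in\operatorname{supp}\chi_{in}\text{ for some }i\}$$
contains no point of $x(K)$. So $\Pi\ge\delta_n$ on $E_n$ for some $\delta_n>0$.

Now define
$$q_1^\omega=\pi_1+\sum_{n\ge1}\theta_n\ell_n(\omega)\chi_{1n},\qquad q_2^\omega=-\pi_2+\sum_{n\ge1}\theta_n\ell_n(\omega)\chi_{2n},$$
$$q_3(x)=-\pi_3(x)+\sum_{n\ge1}\tfrac12\theta_n^2(3-x)^2\chi_{3n}(x).$$
We take each $\theta_n>0$ small enough that the $n$th term of each series has $C^n$ norm at most $2^{-n-1}\eta$, and that
$$3\theta_n\big(1+\|\ell_n\|_\infty\big)\le\min\big(\gamma_n,\ 2^{-n-1}\delta_n\big). \tag{7}$$
The $q$'s are then smooth with $C^1$ norm at most $\eta$, so Step 1 applies.

*Step 5: lower bounds.* Fix $(\epsilon,\mu)\in(0,\beta]\times\Delta$. We choose a label $t$ with $e(t)=\epsilon$ as follows.

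- If $(\epsilon,\mu)\in Z$, take $t\in K_0$ with $a(t)=0$. At $x(t)$, all the $q_i$ vanish and $R=0$.
- Otherwise, take $n$ as in (a) and $t\in K_n$ with $a(t)=\theta_n\ell_n(\mu)$. Such a label exists because $|\theta_n\ell_n(\mu)|\le\gamma_n\le\epsilon/99$. At $x(t)$, we have $q_1=q_2=a$ and $q_3=\frac12\theta_n^2s^2$. Hence $R=\frac12\theta_n^2s^2(1-\ell_n(\mu)^2)>0$.

In both cases the first two roads cost $(1-a)x_1$ and $(1+a)x_2$. By (4), their difference is $D=\epsilon$. Their average is $\frac12((1-a^2)s+a\epsilon)$, which is within $\epsilon/10$ of 1.

For the third road, $|\bar c_3(x_3)-1|\le\epsilon/5$. The term $q_3/x_3$ is zero in the first case and at most $3\theta_n^2\le\epsilon/99$ in the second. Its cost thus lies between those of the first two roads, and $x(t)$ is an $\epsilon$-BRUE. By (3), $\Psi^\mu_\epsilon\ge3+\frac12\epsilon^2$, with strict inequality off $Z$.

*Step 6: the upper bound on $Z$.* Let $(\epsilon,\mu)\in Z$ and let $x$ be an $\epsilon$-BRUE under $\mu$. Then $x\in U$ and $|D|\le\epsilon$. By (3), it suffices to prove that $R\le\frac12(\epsilon^2-D^2)$.

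Suppose first that $x$ lies in no $U_n$. The terms of index $n$ contribute nothing to $x_1x_2(q_2-q_1)+q_3$ unless $x\in E_n$. In that case they contribute at most
$$3\theta_n(1+\|\ell_n\|_\infty)\le2^{-n-1}\Pi$$
by (7). Dropping the term $-\frac12\rho^2$, we obtain $R\le-0.8\,\Pi+0.5\,\Pi\le0$.

Suppose next that $x\in U_n$. By (6) and the disjointness of the supports, only the terms of index $n$ are present in the series. Thus $\rho=\rho_0+s\theta_n\ell_n(\mu)$, where $|s\theta_n\ell_n(\mu)|\le\gamma_n$ by (7). It follows that
$$R\ \le\ -0.8\,\Pi+\gamma_n|\rho_0|+\tfrac12\theta_n^2s^2\big(1-\ell_n(\mu)^2\big)\ \le\ \tfrac12\theta_n^2s^2\big(1-\ell_n(\mu)^2\big).$$
If $|\ell_n(\mu)|>1$, then $R\le0$.

Otherwise, (b) gives $|\epsilon-\epsilon_n|>6\gamma_n$, whereas (6) gives $|D-\epsilon_n|\le5\gamma_n$. In particular $D>0$, and since $D\le\epsilon$ we get $\epsilon-D\ge\gamma_n$. Therefore
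$$\epsilon^2-D^2\ge\gamma_n^2\ge\theta_n^2s^2\ge2R.$$
This proves (2). ∎

**Proof** *(of Theorem 6).* Clearly (3) implies (1).

Assume (2). If $\epsilon'$ is close to $\epsilon$, then $\tau_{\epsilon'}$ has an atom near each atom of $\tau_\epsilon$. It has no other atoms, since the two supports have equal cardinality. The set $Z$ with $Z_\epsilon=\operatorname{supp}\tau_\epsilon$ is therefore closed, and Theorem 3 gives (3).

Assume (1). If the support of $\tau_\epsilon$ were affinely dependent, its weights could be perturbed in two opposite directions while preserving its mean. One of the two new policies would be no worse, contradicting uniqueness.

We next show that $\Psi^\mu_\epsilon$ is jointly continuous in $(\epsilon,\mu)$ for $\epsilon>0$. It is upper semicontinuous, because the BRUE conditions $x_i(c_i^\mu(x_i)-c_j^\mu(x_j)-\epsilon)\le0$ are closed and the set of flows is compact.

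For lower semicontinuity, let $x$ be a worst $\epsilon$-BRUE under $\mu$. Let $f$ be the UE and $\lambda$ its travel time, and put $x^t=(1-t)x+tf$ for $t\in[0,1)$. If $x\ne f$, then at $x^t$:

- roads with $x_i>f_i$ are used and cost more than $\lambda$;
- roads with $x_i<f_i$ cost less than $\lambda$;
- all other roads cost at least $\lambda$, with equality if they are used.

The slowest used road is thus of the first kind, and the fastest road is of the second. The gap between them strictly decreases in $t$. So for $t>0$, the gap at $x^t$ is less than $\epsilon$, which also holds if $x=f$. Consequently $x^t$ remains a BRUE under small changes of $(\epsilon,\mu)$. Letting $t\to0$ proves lower semicontinuity.

Finally, let $\epsilon_k\to\epsilon>0$. Policies with at most $|\Omega|$ atoms form a weakly compact set. By joint continuity, every limit point of $(\tau_{\epsilon_k})$ is optimal at $\epsilon$, and hence equals $\tau_\epsilon$. This gives (2). ∎

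**Proof** *(of Corollary 7).* Take a closed space-filling curve in the compact convex set $\Delta^{|\Omega|}$, and traverse it once on each interval $[2^{-k-1},2^{-k}]$, $k\ge0$. This defines continuous maps $\mu_1,\dots,\mu_{|\Omega|}:(0,1]\to\Delta$. Apply Theorem 3 with $Z_\epsilon=\{\mu_1(\epsilon),\dots,\mu_{|\Omega|}(\epsilon)\}$. An affinely independent support has at most $|\Omega|$ points, so it equals $Z_\epsilon$ for some $\epsilon$ in each of these intervals. ∎

**Proof** *(of Theorem 8).* Let $g=1/(1+\exp(-B))$, where $B$ is a Brownian path. Almost surely, $g$ is constant on no interval. For fixed $\epsilon$, the process $u\mapsto B(\epsilon-u)-B(\epsilon)$ is a Brownian motion, whose zeros almost surely accumulate at $u=0$. By Fubini's theorem, we may fix a path for which, in addition,
$$\text{almost every }\epsilon\text{ is a limit of points }\epsilon'<\epsilon\text{ with }g(\epsilon')=g(\epsilon). \tag{8}$$

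Suppose that a two-road network as in the statement realizes the path on an open interval $I$. Identify a flow with the load $x\in[0,d]$ of the first road. The function $D^\mu(x)=c_1^\mu(x)-c_2^\mu(d-x)$ has derivative at least some $\kappa>0$, uniformly in $\mu$ and $x$.

The $\epsilon$-BRUE form the interval $[x^-,x^+]$, where $x^\pm$ is the point of $[0,d]$ at which $D^\mu$ is nearest to $\pm\epsilon$. Both endpoints are $1/\kappa$-Lipschitz in $\epsilon$. Hence $\Psi^\mu_\epsilon$ is Lipschitz in $\epsilon$, uniformly in $\mu$, and $W$ is Lipschitz.

Fix $\epsilon\in I$ and a posterior $\mu$ of $\tau_\epsilon$. We claim that the derivative of $\Psi^\mu$ vanishes at one of its maximizers over $[x^-,x^+]$.

Otherwise, every maximizer is an endpoint with nonzero derivative. Extend $D^\mu$ and $\Psi^\mu$ linearly to $\mu\in\mathbb R^\Omega$. Since $|\Omega|\ge5$, some $v\ne0$ satisfies the four equations
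$$\sum_\omega v_\omega=0,\qquad D^v(x^-)=D^v(x^+)=0,\qquad \Psi^v(x^-)=\Psi^v(x^+).$$
For small $|t|$, the vector $\mu+tv$ is a belief with the same interval of $\epsilon$-BRUE. As $\Psi^{\mu+tv}$ is $C^1$-close to $\Psi^\mu$, its maximizers are among those of $\Psi^\mu$. If both endpoints were maximizers, they remain tied. Thus $\Psi_\epsilon^{\mu+tv}$ is affine in $t$ near 0. Splitting $\mu$ into $\mu\pm tv$ yields a second optimal policy, a contradiction. This proves the claim.

For $\epsilon'<\epsilon$, some $\epsilon'$-BRUE lies within $(\epsilon-\epsilon')/\kappa$ of this critical maximizer. Therefore
$$0\le\Psi^\mu_\epsilon-\Psi^\mu_{\epsilon'}=o(\epsilon-\epsilon')\qquad\text{as }\epsilon'\uparrow\epsilon.$$
Along the points $\epsilon'$ given by (8), we have $\tau_{\epsilon'}=\tau_\epsilon$, and so $W(\epsilon)-W(\epsilon')=o(\epsilon-\epsilon')$. It follows that $W'=0$ almost everywhere on $I$. Being Lipschitz, $W$ is constant on $I$.

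For any $\epsilon'<\epsilon$ in $I$, we now have
$$\mathbb E_{\tau_\epsilon}[\Psi^\mu_{\epsilon'}]\le W(\epsilon)=W(\epsilon').$$
Uniqueness gives $\tau_\epsilon=\tau_{\epsilon'}$. So $g$ is constant on $I$, a contradiction. ∎

**Proof** *(of Proposition 9).* Let $N=2^{m-2}$ and $\theta=1/(2N^2)$, and take unit demand. One road has constant cost $\theta\omega$, where $\omega\in\{0,1\}$. The other $m-1$ roads have costs $\theta+x/w_j$, with weights $w_j$ equal to $1,1,2,4,\dots,2^{m-3}$.

Identify $\mu$ with the probability of $\omega=1$, and put $T=\epsilon-\theta(1-\mu)$. The constant road is always a fastest one. For $T>0$, a flow is thus an $\epsilon$-BRUE exactly when $x_j\le w_jT$ for all $j$.

Suppose that $T\in[\frac1{k+1},\frac1k]$ with $1\le k\le N-1$. View road $j$ as $w_j$ lanes, each carrying $x_j/w_j\le T$. The social cost is at most $\theta$ plus the sum of the squared lane flows. By convexity, this sum is at most
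$$F(T)=kT^2+(1-kT)^2.$$
The bound is attained by saturating the roads given by the binary expansion of $k$, and sending the remainder along the spare road of weight 1. Hence $\Psi^\mu_\epsilon=\theta+F(T)$.

Each of these intervals has length greater than $2\theta$, and on each of them $F'$ rises linearly from 0 to 2. Let $2\le k\le N-1$.

At $\epsilon=\frac1k+\frac\theta2$, the value $T$ ranges over $[\frac1k-\frac\theta2,\frac1k+\frac\theta2]$ as $\mu$ ranges over $[0,1]$. The slope of $F$ lies in $[\frac32,2]$ on the left half and in $[0,\frac12]$ on the right half. The chord has slope in $[\frac34,\frac54]$, so $F$ lies strictly above it in the interior. Full revelation is therefore uniquely optimal.

At $\epsilon=\frac1k+\theta$, the value $T$ ranges over $[\frac1k,\frac1k+\theta]$, where $F$ is strictly convex. No revelation is therefore uniquely optimal.

These $2(N-2)=2^{m-1}-4$ values of $\epsilon$ alternate as claimed. ∎
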